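\documentclass[runningheads]{llncs}
\usepackage{amsmath,amssymb}
\usepackage{hyperref}

\newcommand{\bx}{\mathbf{x}}
\newcommand{\by}{\mathbf{y}}
\newcommand{\bg}{\mathbf{g}}
\newcommand{\bh}{\mathbf{h}}
\newcommand{\bp}{\mathbf{p}}
\newcommand{\bq}{\mathbf{q}}
\newcommand{\bv}{\mathbf{v}}
\newcommand{\bL}{\mathbf{L}}
\newcommand{\bxi}{\boldsymbol{\xi}}

\begin{document}

\title{A short construction of dissipativity-preserving quadratizations of polynomial ODE systems}
\author{Claude}
\date{Autonomous unpublished manuscript}
\titlerunning{A short construction of dissipativity-preserving quadratizations}
\institute{}
\maketitle

\begin{abstract}
A quadratization rewrites a polynomial system of ordinary differential equations, with the help of additional variables, as a system of degree at most two.
Cai and Pogudin proved that this can always be done so that every dissipative equilibrium (one at which all the eigenvalues of the Jacobian have negative real part) remains dissipative.
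Their proof adds stabilizing terms with a large coefficient. It relies on an eigenvalue perturbation estimate, a nonlinear change of coordinates, and the finiteness of the set of dissipative equilibria.

We give a proof that needs none of these three ingredients.
The quadratic system is defined by a closed formula, and one identity between block matrices shows that, at every equilibrium of the original system, its Jacobian has the original eigenvalues together with a fixed list of negative integers.
\end{abstract}

%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%

\section{Introduction}

The same continuous-time process can be described by many systems of ordinary differential equations (ODEs), and it often pays to accept more variables in exchange for simpler equations.
\emph{Quadratization} is an exchange of this kind: it lowers the degree of a polynomial system to at most two.
For a small example, take $x' = x - x^3$ and put $y = x^2$.
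Then $y' = 2x^2 - 2x^4$, and we obtain
\begin{equation}\label{eq:toy}
x' = x - x^3 \quad\to\quad
\begin{cases}
x' = x - xy,\\
y' = 2y - 2y^2.
\end{cases}
\end{equation}
That every polynomial system has a quadratization is a classical fact; see~\cite[Theorem~1]{CPSW} for a proof and~\cite{KP} for the history.
The transformation is used in model order reduction~\cite{KW}, the design of chemical reaction networks~\cite{HFS}, and reachability analysis~\cite[Section~5.1]{CP}, and there are practical algorithms that keep the number of new variables small~\cite{BP,HFS}.

Stability, however, can be lost on the way.
An equilibrium is called \emph{dissipative} if all the eigenvalues of the Jacobian there have negative real part.
The equilibria $x = \pm 1$ of the scalar equation in~\eqref{eq:toy} are dissipative, while their images $(\pm 1, 1)$ are not: they lie on the line $y = 1$, which consists entirely of equilibria.
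Cai and Pogudin~\cite[Theorem~1]{CP} showed that every polynomial system has a quadratization which keeps all of its dissipative equilibria dissipative.

Their proof starts with a quadratization whose new variables satisfy suitable quadratic relations, called stabilizers, and subtracts these relations, multiplied by a parameter $\lambda$, from the equations for the new variables.
Three steps follow.
\begin{enumerate}
\item A nonlinear change of coordinates, justified by~\cite[Lemma~2]{CP}, identifies the new eigenvalues at an equilibrium as those of a matrix $A - \lambda B$. Here $B$ is triangular with unit diagonal, and nothing is known about $A$.
\item An estimate for the roots of the characteristic polynomial~\cite[Lemma~1]{CP} places these eigenvalues in the left half-plane once $\lambda$ exceeds a threshold, which depends on the equilibrium.
\item A system of polynomial equations has finitely many isolated solutions, so one $\lambda$ exceeds the thresholds of all the dissipative equilibria~\cite[Corollary~1]{CP}.
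\end{enumerate}
For a single equilibrium placed at the origin, Cai and Zardini~\cite[Lemma~3.1 and Corollary~3.2]{CZ} give an explicit form of the first two steps, again with a threshold for $\lambda$.
We know of no other proof of the full theorem.

The contribution of this paper is a proof in which there is no threshold to exceed.
We observe that, if the equations for the original variables are made affine and the chain rule for the new variables is left in the form of a product, then \emph{the matrix $A$ is zero at every equilibrium}.
This removes the second and third steps, and in place of the first it is enough to multiply two block matrices.
The same computation gives the new eigenvalues exactly, at all the equilibria of the original system, dissipative or not.

The parts from which our system is assembled are known.
Without its damping term, it is the system behind the classical existence proof (\cite[Theorem~1]{CPSW}, reproduced in~\cite[Theorem~2]{KP}).
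Damping by terms that vanish on an invariant manifold goes back at least to Baumgarte~\cite{Baumgarte}.
Kramer and Willcox~\cite[Section~4.1]{KW} used such terms to remove zero eigenvalues from the linear part of certain lifted systems; this is the closest precedent we know for the observation above, and it concerns the origin only.
Our damping terms are sums of the stabilizers of~\cite{CP}, and the use of their triangular structure within a block triangular Jacobian also comes from that paper.

Section~\ref{sec:preliminaries} recalls the definitions, and Section~\ref{sec:theory} contains the theorem with its complete proof.
In Section~\ref{sec:case_studies}, we compare the construction with the algorithm of~\cite{CP} on two models, and Section~\ref{sec:conclusions} concludes.
The Appendix, which the theorem does not depend on, shows that the construction creates no additional equilibria.

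%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%

\section{Preliminaries}\label{sec:preliminaries}

We use the terminology of~\cite{CP}. Fix a system
\begin{equation}\label{eq:ode}
\bx' = \bp(\bx)
\end{equation}
with unknowns $\bx = (x_1, \ldots, x_n)$ and right-hand sides $p_1, \ldots, p_n \in \mathbb{R}[\bx]$.
Vectors are treated as columns, and $J(\mathbf{f})$ denotes the Jacobian matrix of a polynomial vector $\mathbf{f}(\bx)$.

\begin{definition}[Quadratization]\label{def:quadr}
A \emph{quadratization} of~\eqref{eq:ode} consists of polynomials $\bg = (g_1(\bx), \ldots, g_m(\bx))$ and a system
\begin{equation}\label{eq:quadr}
\bx' = \bq_1(\bx, \by), \qquad \by' = \bq_2(\bx, \by)
\end{equation}
in $\bx$ and new variables $\by = (y_1, \ldots, y_m)$, whose right-hand sides are polynomials of degree at most two satisfying
\begin{equation}\label{eq:exact}
\bq_1(\bx, \bg(\bx)) = \bp(\bx), \qquad \bq_2(\bx, \bg(\bx)) = J(\bg)\,\bp(\bx).
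\end{equation}
It is \emph{monomial} if each $g_j$ is a monomial.
\end{definition}

By the chain rule, \eqref{eq:exact} says that $(\bx(t), \bg(\bx(t)))$ solves~\eqref{eq:quadr} whenever $\bx(t)$ solves~\eqref{eq:ode}.

\begin{definition}[Dissipative equilibrium]
An \emph{equilibrium} of~\eqref{eq:ode} is a zero $\bx^\ast \in \mathbb{R}^n$ of $\bp$.
It is \emph{dissipative} if every eigenvalue of $J(\bp)|_{\bx = \bx^\ast}$ has negative real part.
\end{definition}

If $\bx^\ast$ is an equilibrium of~\eqref{eq:ode}, then~\eqref{eq:exact} shows that $(\bx^\ast, \bg(\bx^\ast))$ is an equilibrium of~\eqref{eq:quadr}.

\begin{definition}[Dissipative quadratization]
A quadratization is \emph{dissipative at} an equilibrium $\bx^\ast$ of~\eqref{eq:ode} if $(\bx^\ast, \bg(\bx^\ast))$ is a dissipative equilibrium of~\eqref{eq:quadr}.
\end{definition}

%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%

\section{Existence of dissipativity-preserving quadratizations}\label{sec:theory}

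We now prove the theorem of Cai and Pogudin~\cite[Theorem~1]{CP}.

\begin{theorem}\label{thm:main}
Every polynomial system $\bx' = \bp(\bx)$ has a monomial quadratization which is dissipative simultaneously at all the dissipative equilibria of the system.
\end{theorem}

\begin{remark}
The proof gives more: at \emph{every} equilibrium of $\bx' = \bp(\bx)$, the quadratization keeps the original eigenvalues, with their multiplicities, and adds only negative ones.
This contains the strengthening stated in~\cite[Remark~1]{CP} for finite sets of equilibria and extends it to infinite sets.
\end{remark}

The quadratization is defined as follows.

\begin{definition}[Damped lifting]\label{def:lifting}
Let $g_1, \ldots, g_m$ be all the monomials of degree at least two that divide a monomial occurring in $\bp$, ordered so that their degrees satisfy $d_1 \leqslant \ldots \leqslant d_m$.
Every entry of $\bp$ and of $J(\bg)$ is then a linear combination of $1, x_1, \ldots, x_n, g_1, \ldots, g_m$.
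Writing $y_k$ for $g_k$ in these combinations turns $\bp$ into a vector $\bL(\bx, \by)$ and $J(\bg)$ into an $m \times n$ matrix $M(\bx, \by)$, both with entries of degree at most one.
The \emph{damped lifting} of~\eqref{eq:ode} is the system
\begin{equation}\label{eq:lifting}
\bx' = \bL, \qquad \by' = M\bL - \bh, \qquad \text{where } \; h_j := d_j y_j - \sum_{i = 1}^n M_{ji}\, x_i.
\end{equation}
(If $\deg \bp \leqslant 1$, then $m = 0$, and~\eqref{eq:lifting} is just~\eqref{eq:ode}.)
\end{definition}

\begin{example}[Damped lifting]
For $x' = x - x^3$, we have $\bg = (x^2, x^3)$, $L = x - y_2$, and $M = (2x, 3y_1)^\top$, so~\eqref{eq:lifting} reads
\[
\begin{cases}
x' = x - y_2,\\
y_1' = 2x(x - y_2) - 2(y_1 - x^2),\\
y_2' = 3y_1(x - y_2) - 3(y_2 - xy_1).
\end{cases}
\]
\end{example}

Theorem~\ref{thm:main} is immediate from the next two propositions: the damped lifting is a quadratization, and the only eigenvalues it adds are $-d_1, \ldots, -d_m$.

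\begin{proposition}\label{prop:quadr}
The monomials $\bg$ and the system~\eqref{eq:lifting} form a quadratization of~\eqref{eq:ode}.
\end{proposition}

\begin{proof}
The entries of $\bL$ and $M$ have degree at most one, so~\eqref{eq:lifting} has degree at most two.
Moreover,
\begin{equation}\label{eq:on_graph}
\bL(\bx, \bg(\bx)) = \bp(\bx), \qquad M(\bx, \bg(\bx)) = J(\bg), \qquad \bh(\bx, \bg(\bx)) = \mathbf{0}.
\end{equation}
The first two identities hold by definition, and the third is Euler's identity $\sum_i x_i\, \partial g_j / \partial x_i = d_j g_j$ for the monomials $g_j$.
Together they give~\eqref{eq:exact}. \qed
\end{proof}

\begin{proposition}\label{prop:spectrum}
Let $\bx^\ast$ be any equilibrium of~\eqref{eq:ode}, and let $J^\ast$ be the Jacobian of~\eqref{eq:lifting} at $(\bx^\ast, \bg(\bx^\ast))$.
Then the eigenvalues of $J^\ast$, counted with multiplicity, are those of $J(\bp)|_{\bx = \bx^\ast}$ together with $-d_1, \ldots, -d_m$.
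\end{proposition}

\begin{proof}
We evaluate all matrices at $(\bx^\ast, \bg(\bx^\ast))$, put $G := J(\bg)$, and use the subscripts $\bx$ and $\by$ for Jacobians with respect to these variables.
Differentiating the first and third identities in~\eqref{eq:on_graph} gives
\begin{equation}\label{eq:chain}
\bL_\bx + \bL_\by G = J(\bp), \qquad \bh_\bx + \bh_\by G = 0.
\end{equation}
At our point, $\bL = \bp(\bx^\ast) = \mathbf{0}$ and $M = G$.
Hence, for every partial derivative $\partial$, the product rule gives $\partial(M\bL) = (\partial M)\bL + M\,\partial \bL = G\,\partial \bL$.
Therefore,
\[
J^\ast =
\begin{pmatrix} \bL_\bx & \bL_\by \\ G\bL_\bx - \bh_\bx \;&\; G\bL_\by - \bh_\by \end{pmatrix}
= T \begin{pmatrix} \bL_\bx & \bL_\by \\ -\bh_\bx \;& -\bh_\by \end{pmatrix},
\quad\text{where }\;
T := \begin{pmatrix} I & 0 \\ G \;& I \end{pmatrix}.
\]
The matrix $T$ is invertible and, by~\eqref{eq:chain},
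\begin{equation}\label{eq:block}
T^{-1} J^\ast T =
\begin{pmatrix} \bL_\bx & \bL_\by \\ -\bh_\bx \;& -\bh_\by \end{pmatrix}
\begin{pmatrix} I & 0 \\ G \;& I \end{pmatrix}
=
\begin{pmatrix} J(\bp) \;& \bL_\by \\ 0 & -\bh_\by \end{pmatrix}.
\end{equation}
Finally, the partial derivatives of $g_j$ have degree less than $d_j$, so the $j$-th row of $M$ contains no $y_k$ with $k \geqslant j$.
Thus $\bh_\by$ is lower triangular with diagonal $d_1, \ldots, d_m$, and the claim can be read off~\eqref{eq:block}. \qed
\end{proof}

This completes the proof of Theorem~\ref{thm:main}.

%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%

\section{Case studies}\label{sec:case_studies}

The existence proof in~\cite[Proposition~1]{CP} introduces all the monomials of degree at least two whose degree in each $x_i$ does not exceed that of $\bp$.
Our monomials are among these, so the shorter proof costs nothing in dimension.
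However, Cai and Pogudin also show how to stabilize any quadratization that admits stabilizers~\cite[Proposition~2]{CP}, and their algorithm uses this freedom to find much smaller systems.
We do not reprove that proposition or attempt to minimize the dimension.
Two models from their paper show the trade-off.

\subsection{A bistable equation}

The equation $x' = -x(x - a)(x - 2a)$ with $a > 0$ has dissipative equilibria $0$ and $2a$, both with eigenvalue $-2a^2$.
In~\cite[Example~5]{CP}, it is quadratized with $y = x^2$ as
\[
x' = -xy + 3ax^2 - 2a^2x, \qquad y' = -2y^2 + 6axy - 4a^2x^2 - \lambda(y - x^2).
\]
The eigenvalues at $(2a, 4a^2)$ are $-2a^2$ and $4a^2 - \lambda$, so no single $\lambda$ works for all~$a$.
The damped lifting has one more variable. With $L = -y_2 + 3ay_1 - 2a^2x$, it is
\[
x' = L, \qquad y_1' = 2xL - 2(y_1 - x^2), \qquad y_2' = 3y_1L - 3(y_2 - xy_1).
\]
The damping terms do not involve $a$, and the eigenvalues at both equilibria are $-2a^2, -2, -3$.
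For instance, for $a = 1$ and $x^\ast = 2$, the matrices from the proof of Proposition~\ref{prop:spectrum} are
\[
J^\ast = \begin{pmatrix} -2 & 3 & -1 \\ 0 & 10 & -4 \\ -12 \;& 42 \;& -15 \end{pmatrix}, \quad
T = \begin{pmatrix} 1 & 0 & 0 \\ 4 & 1 & 0 \\ 12 \;& 0 \;& 1 \end{pmatrix}, \quad
T^{-1}J^\ast T = \begin{pmatrix} -2 \;& 3 & -1 \\ 0 & -2 \;& 0 \\ 0 & 6 & -3 \end{pmatrix}.
\]

\subsection{Coupled Duffing oscillators}

The model of $n \geqslant 2$ oscillators from~\cite[Section~5.3]{CP} is
\[
\bx' = \bv, \qquad \bv' = C\bx - (C\bx)^3 - \delta \bv,
\]
where the cube is taken entrywise and $C$ is tridiagonal with no zeros on its three diagonals.
Here $\bg$ consists of the monomials in $\bx$ of degree two or three in which the indices of the variables differ by at most two.
There are $(3n - 3) + (6n - 8) = 9n - 11$ of them.
For $n = 8$, the algorithm of~\cite{CP} introduces $12$ variables and tests its output at $256$ equilibria, which have to be supplied to it~\cite[Table~3]{CP}.
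The damped lifting introduces $61$ variables, but no equilibrium has to be computed or tested.

%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%

\section{Conclusions}\label{sec:conclusions}

We have derived the theorem of Cai and Pogudin from the explicit formula~\eqref{eq:lifting} and the matrix identity~\eqref{eq:block}.
The proof works because the factor $\bL$ in the product $M\bL$ vanishes at equilibria, so that the new eigenvalues are determined by the damping term alone.

The construction makes the equations for the original variables affine, which is more than a quadratization requires.
It would be interesting to know how few new variables suffice if the added eigenvalues are to be negative and the same at all the equilibria.

%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%

%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%

\appendix
\section{Absence of additional equilibria}

Proposition~\ref{prop:spectrum} concerns points of the graph $\by = \bg(\bx)$.
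The numbers $-d_j$ also govern the damped lifting away from this graph.
The polynomials $z_j$ below come from the usual expression of central moments in terms of raw moments.

\begin{proposition}
There are polynomials $z_j \in y_j + \mathbb{R}[\bx, y_1, \ldots, y_{j - 1}]$, $1 \leqslant j \leqslant m$, whose set of common zeros is the graph $\by = \bg(\bx)$ and which satisfy $z_j' = -d_j z_j$ along every solution of~\eqref{eq:lifting}.
In particular, every equilibrium of~\eqref{eq:lifting} equals $(\bx^\ast, \bg(\bx^\ast))$ for an equilibrium $\bx^\ast$ of~\eqref{eq:ode}.
\end{proposition}

\begin{proof}
Let $\bxi = (\xi_1, \ldots, \xi_n)$ be new indeterminates, and let $\nabla$ be the gradient in~$\bxi$.
Let $W$ be the set of linear combinations of the monomials $1$, $\xi_i$, $g_k(\bxi)$ with coefficients in $\mathbb{R}[\bx, \by]$.
It is closed under each $\partial / \partial \xi_i$ and under $\bxi \cdot \nabla$.
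For $f \in W$, define $\langle f \rangle \in \mathbb{R}[\bx, \by]$ by replacing these monomials with $1$, $x_i$, $y_k$, respectively.
By Euler's identity, \eqref{eq:lifting} says that $\langle v \rangle' = \langle (\bL + \bx - \bxi) \cdot \nabla v \rangle$ for each of these monomials $v$.
The product rule then gives, for every $f \in W$,
\begin{equation}\label{eq:moments}
\langle f \rangle' = \langle f' \rangle + \langle (\bL + \bx - \bxi) \cdot \nabla f \rangle,
\end{equation}
where $f'$ is obtained by differentiating the coefficients of $f$ along~\eqref{eq:lifting}.

Take $f = g_j(\bxi - \bx)$.
It is $g_j(\bxi)$ plus a combination of proper divisors of $g_j(\bxi)$ with coefficients in $\mathbb{R}[\bx]$, so $f \in W$ and $z_j := \langle f \rangle$ has the stated form.
We have $f' = -\bL \cdot \nabla f$ and $(\bxi - \bx) \cdot \nabla f = d_j f$, so~\eqref{eq:moments} becomes $z_j' = -d_j z_j$.

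On the graph, $\langle \cdot \rangle$ is evaluation at $\bxi = \bx$, so $z_j = g_j(\mathbf{0}) = 0$ there.
For each $\bx$, the equations $z_1 = \ldots = z_m = 0$ determine $y_1, \ldots, y_m$ one after another, so they have no other solutions.
At an equilibrium of~\eqref{eq:lifting}, $-d_j z_j = z_j' = 0$ for all $j$.
Hence $\by = \bg(\bx)$, and then $\bp(\bx) = \bL(\bx, \by) = \mathbf{0}$. \qed
\end{proof}

\end{document}
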